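\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cyc}{cyc}

\begin{document}

\title{A Staircase Law for Trading Workers Against Backlog in Agentic Networks Under Uniform Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stateful foundation-model service network can reuse more execution memory by adding workers, or by letting requests wait so that related ones are served together. Occupation measures do not price this choice, because they allow arbitrarily long waits. We determine the exchange rate for a single-stage network without object migration. Each request uses a fixed number $k\ge2$ of objects drawn uniformly from a catalog of $N$, and each worker retains $B$ objects. Let $n=N/B\to\infty$ and $B/\log N\to\infty$. With $n^{\alpha+o(1)}$ workers and mean backlog $Bn^{\beta+o(1)}$, the optimal number of hits per request is $\min\{k,\sup_{s\in\mathbb N}\lfloor\alpha+(s-1)\beta\rfloor/s\}$ if $\max\{\alpha,\beta\}\ge1$, and zero otherwise. Workers alone therefore buy whole hits, waiting alone buys hits continuously once $\beta\ge1$, and together they produce a staircase of rational values that can exceed both. We also prove a law that is tight up to constants. For fixed rational $h\in[1,k)$ and $B\ge C\log N$, one worker attains $h$ hits per request with backlog $O(Bn^h)$ on every request sequence. Under uniform traffic, every policy with at most $cn^h$ workers needs backlog of this order.
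\end{abstract}

\section{Introduction}
\label{sec:introduction}

Backpressure control trades penalty for backlog~\cite{neely}. The classical theory fixes a network and asks how fast backlog must grow as the penalty approaches its minimum~\cite{berry,huang}. The dependence on the number of commodities and on the resources of each node is absorbed into constants.

For agentic services, that dependence is the main design question. Zhang, Tang, and Lan~\cite{ztl} model such services as stateful foundation-model service networks (SFMSNs). A commodity carries a state type, such as a set of retrieved contexts or experts, and each worker retains service-generated objects under a budget. They bound the capacity region by occupation measures and prove a drift-plus-penalty guarantee for Memory-Augmented Backpressure. However, a worker with room for the objects of just one request can avoid almost every miss, by waiting until it has many requests of the same type. The optimal miss penalty then depends on neither the budget nor the number of workers. Reconfiguration costs show a similar insensitivity~\cite{wang}. The benefit of memory must therefore appear in the backlog. We ask \emph{how much waiting replaces how much memory}.

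We study requests that use $k$ out of $N$ objects, served by $M$ workers that each hold $B$ objects and do not exchange them. Put $n=N/B$, and write $M\approx n^\alpha$ and $\bar Q\approx Bn^\beta$, where $\bar Q$ is the mean backlog. Take uniform traffic and fixed $k\ge2$, and let $n\to\infty$ and $B/\log N\to\infty$. We prove that the optimal number of hits per request is
\begin{equation}
H(\alpha,\beta)=\min\Bigl\{k,\ \sup_{s=1,2,\ldots}\frac{\lfloor\alpha+(s-1)\beta\rfloor}{s}\Bigr\}
\label{eq:law}
\end{equation}
when $\max\{\alpha,\beta\}\ge1$, and $H(\alpha,\beta)=0$ otherwise.

The variable $s$ is the size of a cluster of overlapping requests that are served together. The choice of a worker is worth $\alpha$ hits to the cluster. The choice of each further request from the backlog is worth $\beta$ hits. The floor appears because a cluster has an integer number of hits and cannot pass its remainder to another cluster. For example, $n^{1.7}$ workers give one hit without waiting, and backlog $Bn^{1.3}$ gives $1.3$ hits at a single worker. Together they give $3/2$ hits. Raising the backlog to $Bn^{1.5}$ then adds nothing.

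Request reordering has been studied for caches with one object per request~\cite{feder} and for prefix caches~\cite{sglang,dexter}. He~\cite{he} observes that cache capacity and reorder window are substitutes under prefix reuse. The offline problem of bringing prescribed pairs together in a cache is studied through radius sequences~\cite{debski}. Splitting objects into groups and giving each tuple of groups its own machine is standard in parallel joins~\cite{afrati}, and it accounts for the integer values in~\eqref{eq:law}.

The closest mathematical work is by Janzer, Sudakov, and Tomon~\cite{jst}. For $a>2$ and large $d\le N^{(a-2)/a}$, they prove that every $N$-vertex graph of average degree $d$ has a subgraph of average degree at least $a$ on at most $Nd^{-a/(a-2)}(\log d)^{O_a(1)}$ vertices. Kuang and Wang~\cite{kuang} study the hypergraph version. Combined with grouping, the theorem of~\cite{jst} would give the exponent of our single-worker upper bound, but not its exact order. It does not concern workers with preloaded memory, which create the staircase. To our knowledge, neither~\eqref{eq:law} nor the constant-factor law has appeared before.

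The paper makes three contributions.
\begin{itemize}[leftmargin=1.2em,itemsep=0.2em]
\item \textbf{Converse theory.} Under uniform traffic, no causal policy asymptotically exceeds~\eqref{eq:law} (Theorem~\ref{thm:outer}). If $B\ge\log N$, then $h$ hits per request also require $\bar Q+MB=\Omega(Bn^h)$ (Theorem~\ref{thm:entropy}).
\item \textbf{Order-optimal batching at one worker.} For fixed rational $h\in[1,k)$ and $B\ge C\log N$, backlog $O(Bn^h)$ suffices on every request sequence (Theorem~\ref{thm:single}).
\item \textbf{The exchange law.} Under uniform traffic, a replicated policy approaches each step of the staircase (Theorem~\ref{thm:replicated}). This establishes~\eqref{eq:law} in the regime above (Theorem~\ref{thm:law}).
\end{itemize}

\section{Model}
\label{sec:model}

This section specializes the SFMSN of~\cite{ztl} to one service stage with set-valued state types. Throughout, $k\ge2$ is fixed, $k\le B\le N$, and $n=N/B$. Logarithms are natural unless a base is shown.

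\subsection{Network and Set-Valued Commodities}

The catalog $[N]$ consists of unit-size objects. In each slot $t=0,1,\ldots$ one request arrives, and its state type $z_t$ is a $k$-subset of $[N]$. Traffic is \emph{uniform} if the $z_t$ are independent and uniformly distributed. There are $M\ge1$ workers, each of which serves at most one request per slot. Request $t$ may be served by any worker from slot $t+1$ on.

Routing is thus free, and our converse bounds hold for every topology. On a star whose links take one slot, our policies incur one more slot of delay per request.

\subsection{Causal Execution-State Memory}

Memories are initially empty. A worker that holds $Y$ and serves type $z$ has $|z\cap Y|$ \emph{hits} and $|z\setminus Y|$ \emph{misses}. The penalty is the number of misses. Service generates a local replica of each missed object, and the worker retains any subset of $Y\cup z$ of size at most $B$. Objects enter memory in no other way. A policy may be randomized, and its slot-$t$ decisions use only $z_0,\ldots,z_{t-1}$.

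\subsection{A Running Example}

Let $k=2$, so that the waiting requests are the edges of a multigraph on $[N]$. A worker that holds $u$ and $u'$ can serve $\{u,x\}$ and then $\{x,u'\}$ with a single miss, which gives $3/2$ hits per request. Heuristically, a request overlaps about $\bar Q/N=n^{\beta-1}$ waiting requests. A given pair $u,u'$ resides at some worker with probability about $n^{\alpha-2}$, for $\alpha<2$. Most requests should therefore find a partner once $\alpha+\beta>3$. This is the term $s=2$ in~\eqref{eq:law}.

\subsection{Backlog and Hit Level}

Let $Q(t)$ count the requests that arrive before slot $t$ and are not served before slot $t$. Let $J(t)$ count the misses in slot $t$. Define
\[
\bar Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE Q(t),\quad
\bar J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\EE J(t).
\]
We consider only strongly stable policies, meaning $\bar Q<\infty$, and call $\bar h=k-\bar J$ the \emph{hit level}. The backlog grows by at most one per slot, so $Q(T)^2/2\le\sum_{t\le T}Q(t)$. Hence $\EE Q(T)=o(T)$.

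\begin{definition}[Achievable level]
\label{def:achievable}
Fix $\alpha,\beta\ge0$ and a sequence of pairs $(N,B)$ with $n\to\infty$ and $B/\log N\to\infty$. A level $h$ is \emph{achievable} if, under uniform traffic, there are policies with $M\le n^{\alpha+o(1)}$, $\bar Q\le Bn^{\beta+o(1)}$, and $\liminf\bar h\ge h$.
\end{definition}

\section{Outer Bounds on Reuse}
\label{sec:converse}

This section proves two converse bounds. The first identifies the staircase at the level of exponents. The second ignores the floor but loses only a constant factor. Both cut a schedule into segments, as in the I/O lower bounds of Hong and Kung~\cite{hong}.

\begin{theorem}[Staircase outer bound]
\label{thm:outer}
Every achievable level is at most $H(\alpha,\beta)$.
\end{theorem}

\begin{proof}
Write $H=H(\alpha,\beta)$. We may assume $H<k$. Fix $0<\eps<k-H$, and put
\[
g=\lceil\log n\rceil,\qquad L=\lceil g\max\{\bar Q,Bn^\beta\}\rceil=Bn^{\beta+o(1)}.
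\]

\emph{Reduction to clusters.} Fix a window of slots $[t,t+L)$ and condition on the memories $Y_1,\ldots,Y_M$ at its start. Call the $L$ requests that arrive in the window \emph{fresh}. By causality they remain independent and uniform. For a set $Z$ of requests, let $V(Z)$ be the union of their types.

For each worker $i$, list the fresh requests that it serves in the window, in order of service. Cut the list into segments of $gB$ requests, the last of which may be shorter. Give each segment the time interval that begins just after the previous segment, or at $t$, and ends with its own last service. Every object used by a segment $S$ is either resident when this interval begins or missed during it.

The first interval of worker $i$ thus contains at least $|V(S)\setminus Y_i|$ misses. Each later interval contains at least $|V(S)\setminus Y_i|-B$. There are at most $L/(gB)$ later intervals over all workers, so the corrections total at most $L/g$.

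A \emph{cluster} is a pair $(i,Z)$, where $Z$ is a nonempty set of at most $gB$ fresh requests that is connected under the relation of sharing an object outside $Y_i$. Its \emph{saving} is $k|Z|-|V(Z)\setminus Y_i|$. It is \emph{rich} if its saving exceeds $(H+\eps)|Z|$. Let $R$ be the number of fresh requests that lie in some rich cluster.

Split each segment into its connected components. These are clusters, and $|V(S)\setminus Y_i|$ is additive over them. At least $L-Q(t+L)$ fresh requests are served in the window. Therefore
\begin{equation}
\sum_{\tau=t}^{t+L-1}J(\tau)\ge(k-H-\eps)\bigl(L-Q(t+L)-R\bigr)-\frac Lg.
\label{eq:window}
\end{equation}

\emph{Rich clusters are rare.} We claim that $\EE R=o(L)$, uniformly in $Y_1,\ldots,Y_M$. A request in a rich cluster meets some $Y_i$ or another fresh request. This has probability at most $(kMB+k^2L)/N$, which proves the claim when $\max\{\alpha,\beta\}<1$.

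Otherwise $H\ge1$. A rich cluster of size $s$ saves at least $p_s=\lfloor(H+\eps)s\rfloor+1$, and $s\le p_s\le ks$. Fix a worker $i$ and a set of $s\le gB$ fresh requests. Reveal their $ks$ objects one at a time, in random order within each request. Call a revealed object a \emph{repeat} if it lies outside $Y_i$ and was revealed before. The saving is the number of revealed objects that are repeats or lie in $Y_i$. Connectivity requires at least $s-1$ repeats.

Given the past, each object is uniform over at least $N-k\ge N/2$ values. It is a repeat with probability at most $2ks/N$. It is a repeat or lies in $Y_i$ with probability at most $2(ks+B)/N\le4kg/n$. There are at most $3^{ks}$ ways to designate $s-1$ positions for repeats and $p_s-s+1$ further saved positions. Hence clusters of size $s$ contribute to $\EE R$ at most
\begin{align*}
&sM\binom Ls3^{ks}\Bigl(\frac{2ks}N\Bigr)^{s-1}\Bigl(\frac{4kg}n\Bigr)^{p_s-s+1}\\
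&\qquad\le LM\Bigl(\frac LB\Bigr)^{s-1}n^{-p_s}(36kg)^{ks}
\le L\,n^{x_s-p_s+o(1)s}.
\end{align*}
Here $x_s=\alpha+(s-1)\beta$, we used $s^s/s!\le3^s$, and the $o(1)$ does not depend on $s$.

By the definition of $H$, we have $p_s>\lfloor x_s\rfloor+\eps s$. Since $p_s$ is an integer, $p_s>x_s$ for every $s$. Also $p_s-x_s\ge\eps s/2$ for $s\ge2/\eps$. Thus $\delta=\inf_s(p_s-x_s)/s$ is positive, and for large $n$,
\[
\EE R\le L\sum_{s\ge1}n^{-\delta s/2}=o(L).
\]

\emph{Averaging.} Take expectations in~\eqref{eq:window}, sum over $t<T$, divide by $TL$, and let $T\to\infty$. Each slot lies in at most $L$ windows, and $\bar Q/L\le1/g$. We obtain $\bar J\ge k-H-\eps-o(1)$, where $\eps$ is arbitrarily small.
\end{proof}

The next bound views a schedule with few misses and short waits as a compressed description of the traffic.

\begin{theorem}[Constant-factor bound]
\label{thm:entropy}
There is $c_k>0$ such that, under uniform traffic with $B\ge\log N$, every strongly stable policy satisfies
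\[
\bar Q+MB\ge c_kBn^{\bar h}.
\]
\end{theorem}

\begin{proof}
We may assume $n\ge k+1$ and $M\le n^k$, since otherwise the bound is trivial for small $c_k$. Fix $T$. We bound the entropy $T\log\binom Nk$ of $z_0,\ldots,z_{T-1}$ by describing them in three steps.

\emph{Phases.} Cut each worker's services before slot $T$ into phases of $B$ services, the last possibly incomplete. Number all phases by starting slot, breaking ties by worker. Pad the list with empty phases to length $\lfloor T/B\rfloor+M$. Let $Y_\phi$ be the memory at the first service of phase $\phi$, and let $X_\phi$ be the set of objects that it misses. The set $W_\phi=Y_\phi\cup X_\phi$ has size at most $(k+1)B$ and contains every type served in the phase.

Describe the phases in order. The worker costs $\log(M+1)=O_k(B)$. The set $Y_\phi$ is empty or lies in $W_{\phi'}$ for the same worker's previous phase $\phi'$, so it costs $O_k(B)$. Since $\sum_{X\subseteq[N]}n^{-|X|}\le\mathrm e^B$, Gibbs' inequality bounds the entropy of $X_\phi$ by $\EE|X_\phi|\log n+B$. The total cost is at most
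\[
O_k(T+MB)+\log n\sum_{t<T}\EE J(t).
\]

\emph{The phase of each request.} Suppose request $t$ is served in slot $\tau_t<T$. Call a phase \emph{closed} for $t$ if it contains $B$ of the requests $0,\ldots,t-1$. Let $\kappa_t$ be the rank of the phase of request $t$ among those that are not closed. Put $\kappa_t=0$ for the $Q(T)$ unserved requests. The sequence $(\kappa_t)$ determines the phase of every served request.

A phase counted by $\kappa_t$ starts by slot $\tau_t$ and has not completed $B$ services before slot $t$. At each worker, all but two such phases have all $B$ services in $[t,\tau_t]$. That interval contains at most $Q(t)+\tau_t-t$ services. Hence
\[
\kappa_t\le2M+\bigl(Q(t)+\tau_t-t\bigr)/B.
\]
Moreover, $\sum_t(\tau_t-t)\le\sum_{t<T}Q(t)$. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\log(1+\mu)$. By concavity, the ranks cost at most $T\log(M+\bar Q_T/B)+O(T)$, where $\bar Q_T=T^{-1}\sum_{t<T}\EE Q(t)$.

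\emph{Types.} A served request now costs at most $\log\binom{(k+1)B}k$. The unserved requests together cost at most $\EE Q(T)\log\binom Nk=o(T)$.

Add the three costs, use $\binom Nk/\binom{(k+1)B}k\ge(n/(k+1))^k$, divide by $T$, and let $T\to\infty$. This gives
\[
k\log n\le\bar J\log n+\log(M+\bar Q/B)+O_k(1),
\]
which is the claim.
\end{proof}

\section{Caterpillar Batching}
\label{sec:batching}

This section constructs the batches used by our policies. Split the catalog into $\lceil N/u\rceil$ \emph{groups} of at most $u$ objects, where $u$ is chosen later. List the objects of each request in uniformly random order $z^1,\ldots,z^k$. For a given $j\in\{1,\ldots,k-1\}$, the \emph{bucket} of the request is the tuple of groups containing $z^1,\ldots,z^{j-1}$. Its \emph{edge} is $\{z^j,z^{j+1}\}$.

Holding the groups of a bucket gives $j-1$ hits per request. The remaining hits come from overlaps among the edges. We write $v(F)$ and $e(F)$ for the numbers of vertices and edges of a multigraph $F$, and $\cyc(F)$ for the dimension of its binary cycle space.

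\subsection{Balanced Caterpillars}

Our trees are variants of the balanced caterpillars of Bukh and Conlon~\cite{bukh}; related trees appear in~\cite{bccfv}. Fix a rational $r=a/b\in(0,1)$ and put $y_i=\lceil i/r\rceil-\lceil(i-1)/r\rceil\ge1$. The tree $\T_\lambda$ consists of a \emph{spine} path $1,\ldots,\lambda$, with $y_i-1$ leaves attached to vertex $i$ and one further leaf attached to $\lambda$. It has $\lceil\lambda/r\rceil$ edges. The tree $\T_\lambda^+$ has one more leaf, attached to vertex $1$.

\begin{lemma}[Balance]
\label{lem:balance}
(i) If $x$ edges of $\T_\lambda^+$ meet a nonempty spine interval $I$, then $rx-|I|\ge1/b$.

(ii) If $\lambda/r$ is an integer, then a subtree of $\T_\lambda$ with $x$ edges contains at most $1+(1-r)x$ leaves of $\T_\lambda$.
\end{lemma}

\begin{proof}
The sum $y(I)=\sum_{i\in I}y_i$ differs from $|I|/r$ by less than one. In (i), $x=1+y(I)$, so $rx-|I|$ is a positive multiple of $1/b$.

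In (ii), a single leaf satisfies the bound. Any other subtree meets the spine in an interval $I$. If $\lambda\notin I$, then $x\le y(I)-1<|I|/r$. If $I=[i,\lambda]$, then $x\le y(I)=\lambda/r-\lceil(i-1)/r\rceil\le|I|/r$. In both cases the subtree contains $x+1-|I|\le1+(1-r)x$ leaves.
\end{proof}

\subsection{Batches for One Worker}

A batch need not fit in memory. It is enough to hold a set of objects that meets all its cycles, because a forest can be served with logarithmic memory. Following~\cite{bukh,jst}, we take unions of caterpillars with a common leaf set. We avoid logarithmic losses by charging each independent cycle to the strict gain in Lemma~\ref{lem:balance}(i), and by counting spines in the cycle space.

\begin{lemma}[Profitable subgraph]
\label{lem:profit}
For each rational $r\in(0,1]$ there is $C_r\ge1$ with the following property. Let $\sigma$ be an integer with $\log_2N\le\sigma\le N/4$. Every loopless multigraph on $[N]$ with at least $C_rN(N/\sigma)^{1-r}$ edges has a subgraph $F$ and a vertex set $P$ such that
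\[
r\,e(F)\ge v(F)+\sigma,\quad |P|\le C_r\sigma,\quad F-P\text{ is a forest}.
\]
\end{lemma}

\begin{proof}
Deleting one endpoint of each edge outside a maximal spanning forest destroys all cycles. Thus any $F$ becomes a forest after at most $\cyc(F)$ vertex deletions.

If $r=1$, take an inclusion-minimal $F$ with $e(F)\ge v(F)+\sigma$. Equality holds, and each component has more edges than vertices. There are therefore at most $\sigma$ components, and $\cyc(F)\le2\sigma$.

Now let $r=a/b<1$. Put $\eta=N/\sigma$, $\lambda=\lceil\log_2\eta\rceil$, and $m=\lceil\sigma/\lambda\rceil$. Then $2\le\lambda\le\sigma$ and $\sigma\le m\lambda\le2\sigma$. Using $(1+1/\eta)^N\le\mathrm e^\sigma$, we get
\begin{equation}
\eta^m\le4^\sigma,\qquad\binom Nx\le\eta^x\mathrm e^\sigma\quad\text{for all }x\ge0.
\label{eq:binom}
\end{equation}
The tree $\T_\lambda^+$ has $\ell=1+\lceil\lambda/r\rceil$ edges, $\rho=\ell+1-\lambda$ leaves, and at most $3\lambda/r$ vertices. A \emph{grove} is a union of $m$ vertex-disjoint copies of it, and has at most $D=6\sigma/r$ vertices.

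Call $F$ \emph{profitable} if $r\,e(F)\ge v(F)+\sigma$ and $F$ becomes a forest after at most $(b+2)(D+\sigma)$ vertex deletions. Suppose that no subgraph is profitable. Implied constants below depend only on $r$, and not on the choice of $C_r$.

\emph{Step 1: sparsity.} Pairs of multiplicity at least $3/r$ carry fewer than $3\sigma/r$ edges in total. Otherwise at most $\sigma$ of these pairs would carry that many edges and form a profitable subgraph. Discard these pairs and keep one edge of every other adjacent pair. This leaves a simple graph $G$ with at least $dN$ edges, where $d=A\eta^{1-r}$. We can make $A$ arbitrarily large by increasing $C_r$.

Every set $S$ of at most $D$ vertices satisfies two bounds:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item fewer than $2N/r$ edges of $G$ meet $S$;
\item fewer than $(D+\sigma)/r$ edges of $G$ lie inside $S$.
\end{enumerate}
If either failed, the edges in question would form a profitable subgraph, with $S$ as the deleted set.

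\emph{Step 2: many groves share a leaf set.} Embed the $m$ trees in turn. Before each one, delete the vertices already used, and then repeatedly delete vertices of degree below $d/2$. By (a), at least $(d/2-2/r)N\ge N$ edges remain. For large $A$ we have $d\ge4\ell$, because $\ell=O(\log\eta)$. Hence the next tree has at least $N(d/4)^{\ell-1}$ embeddings.

The tree has $2^{O(\lambda)}$ automorphisms, and $m!\le N^m$. Thus $G$ contains at least $d^{(\ell-1)m}2^{-O(\sigma)}$ groves. There are at most $\eta^{\rho m}\mathrm e^\sigma$ possible leaf sets, and
\[
(1-r)(\ell-1)-\rho=\lambda-r(\ell-1)-2\ge-3.
\]
By~\eqref{eq:binom}, some set $U$ is the leaf set of at least $A^\sigma2^{-O(\sigma)}$ groves.

\emph{Step 3: their union has few cycles.} Start with the edgeless graph $F$ on $U$, and add these groves one at a time. Put $\gamma(F)=r\,e(F)-v(F)+|U|$. We claim that
\begin{equation}
\gamma(F)\ge\cyc(F-U)/b
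\label{eq:gain}
\end{equation}
throughout. The new vertices of a grove form maximal spine intervals. The edges meeting these intervals are all new, and different intervals meet disjoint sets of edges. Adding one interval with its edges raises $\gamma$ by at least $1/b$, by Lemma~\ref{lem:balance}(i). In $F-U$ it adds a path attached by at most two edges, so $\cyc(F-U)$ rises by at most one. Each remaining new edge raises $\gamma$ by $r\ge1/b$ and $\cyc(F-U)$ by at most one. This proves~\eqref{eq:gain}.

One grove raises $\cyc(F-U)$ by at most $m\lambda\le2\sigma$. Suppose that $\cyc(F-U)$ reaches $b(D+\sigma)$, and stop when it first does. Then~\eqref{eq:gain} gives $r\,e(F)-v(F)\ge\sigma$. Deleting $U$ and at most $b(D+\sigma)+2\sigma$ other vertices leaves a forest, so $F$ is profitable. Hence the union $F$ of all these groves has $\cyc(F-U)<b(D+\sigma)$.

\emph{Step 4: the union contains few groves.} The spine edges of a grove with leaf set $U$ form a subgraph of $F-U$ with exactly $2m$ vertices of odd degree. By~\eqref{eq:binom}, these vertices can be chosen in $2^{O(\sigma)}$ ways. Two edge sets with the same odd vertices differ by an element of the cycle space, which has size $2^{O(\sigma)}$.

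The spine edges and $U$ determine the vertex set of the grove. By (b), the leaf edges can then be chosen in $2^{O(\sigma)}$ ways. So $U$ is the leaf set of at most $2^{O(\sigma)}$ groves. This contradicts Step 2 for large $A$.
\end{proof}

Given $F$ and $P$, we serve the edges in \emph{centroid order}. First serve the edges inside $P$. To process a tree of $F-P$, visit a vertex whose removal leaves components of at most half the size, and then process those components recursively. The vertex stays \emph{open} from its visit until the recursion returns. At its visit, serve its edges to $P$ and to open vertices.

The first-visited endpoint of a forest edge is still open when the other endpoint is visited. Hence every edge is served, and each vertex outside $P$ is open while all of its edges are served. At most $1+\log_2N$ vertices are open at once.

\begin{algorithm}[t]
\caption{Single-Worker Caterpillar Batching}
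\label{alg:single}
\begin{algorithmic}[1]
\Require $j$, $r$, $\sigma$, group size $u$, threshold $L$
\For{$t=0,1,\ldots$}
\If{no batch is in progress and $Q(t)\ge L$}
\State Apply Lemma~\ref{lem:profit} to the edges of the fullest bucket, and start the batch $F$.
\EndIf
\If{a batch is in progress}
\State Serve its next request in centroid order.
\State Retain the available objects that are in the bucket's groups, are in $P$, or are open.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Batches for Many Workers}

With many workers, leaves can stay resident permanently and a batch can be one small tree. Fix integers $1\le p<s$ and take $r=1-p/s$. Then $\T=\T_{s-p}$ has $s$ edges, $s-p$ spine vertices, and $p+1$ leaves. A set $U$ \emph{hosts} a copy of $\T$ if it contains all leaves of the copy. The next proof uses the standard deletion method for subgraphs of random graphs~\cite{jlr}.

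\begin{lemma}[Hosted packing]
\label{lem:packing}
Fix $0<\omega\le p/s$ and $0<\eps<1$. There is $C$ such that the following holds for $n\ge C$ and $B\ge C\log N$. Let $G$ consist of $K=\lceil Nn^\omega\rceil$ independent edges, drawn from a law that gives each pair probability at most $4/N^2$. There are deterministic sets $U_1,\ldots,U_{M'}$ of size at most $B/3$, with $M'\le Cn^{1+p-(s-1)\omega}$, such that edge-disjoint hosted copies of $\T$ cover all but at most $8\eps K$ edges of $G$ in expectation.
\end{lemma}

\begin{proof}
Put $d=n^\omega$ and
\[
\Phi=Nd^sn^{-(p+1)}=Bn^{s\omega-p}.
\]
Constants may depend on $p,s,\omega,\eps$. For large $n$, the expected number of edges that repeat an earlier edge is at most $8Kd/N\le\eps K$. Discard them, so that $G$ is simple. Any $x$ given pairs are all edges of $G$ with probability at most $(8d/N)^x$.

Draw the sets $U_i$ independently of each other and of $G$, including each object independently with probability $q=1/(6n)$.

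\emph{Overlapping copies.} For an embedding $\phi$ of $\T$ in $G$, let $R_\phi$ be the image of the leaves. Define $\Delta=\sum q^{|R_\phi\cup R_\psi|}$, summed over ordered pairs of distinct embeddings whose images share an edge. We show that $\EE\Delta=O(\Phi)$.

There are $O(1)$ patterns in which the two images can intersect. Fix one, and view the intersection, through $\phi$, as a subforest of $\T$. Say that it has $c\ge1$ components and $x\le s$ edges, and contains $\rho$ leaves of $\T$. The union has $2s+2-c-x$ vertices and $2s-x$ edges, and $|R_\phi\cup R_\psi|\ge2p+2-\rho$. The pattern therefore contributes to $\EE\Delta$ at most
\[
N^{2-c}(8d)^{2s-x}n^{\rho-2p-2}=O\Bigl(\frac{\Phi^2}{N^cd^xn^{-\rho}}\Bigr).
\]
Lemma~\ref{lem:balance}(ii) gives $\rho\le c+xp/s$. Since $\omega\le p/s$,
\[
N^cd^xn^{-\rho}\ge B^cn^{(\omega-p/s)x}\ge\Phi.
\]
Thus $\EE\Delta=O(\Phi)$. By Markov's inequality, there is a constant $C_1$ such that $\Delta\le C_1\Phi$ with probability at least $1-\eps$. Condition on such a $G$.

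\emph{Sequential packing.} For $i=1,\ldots,M'$, remove from the remaining graph a largest edge-disjoint family of copies hosted by $U_i$. Suppose that at least $\eps K$ edges remain before step $i$. Repeatedly deleting vertices of degree below $\eps d/2$ leaves at least $\eps dN/2$ edges. For large $n$, the remaining graph thus has at least $(\eps dN/2)(\eps d/4)^{s-1}$ embeddings of $\T$. It is independent of $U_i$, so at least $c_1\Phi$ embeddings are hosted in expectation, for a constant $c_1>0$.

Keep each hosted embedding independently with probability $\pi$, and discard those that share an edge with another kept one. At least $(\pi c_1-\pi^2C_1)\Phi$ survive in expectation. For a small constant $\pi$, this is $c_2\Phi$ with $c_2>0$. So step $i$ removes at least $c_2\Phi$ edges in conditional expectation.

Only $K$ edges can be removed in total. Hence at least $\eps K$ edges survive all steps with probability at most $K/(M'c_2\Phi)$. This is at most $\eps$ for
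\[
M'=\lceil K/(\eps c_2\Phi)\rceil=O\bigl(n^{1+p-(s-1)\omega}\bigr).
\]
Counting the repeated edges and the exceptional graphs $G$, at most $4\eps K$ edges stay uncovered in expectation.

By the Chernoff bound, some $U_i$ has more than $B/3$ objects with probability at most $M'\mathrm e^{-B/18}\le1/2$. Conditioning on the complementary event at most doubles the expectation. Some realization of the sets therefore has the stated properties.
\end{proof}

\begin{algorithm}[t]
\caption{Replicated Caterpillar Batching (One Bucket)}
\label{alg:replicated}
\begin{algorithmic}[1]
\Require $\T$, $K$, and one worker for each set $U_1,\ldots,U_{M'}$
\State Worker $i$ permanently retains the objects of $U_i$ and of the bucket's groups, once they are generated.
\For{each block of $K$ consecutive arrivals to the bucket}
\State Find a largest edge-disjoint family of hosted copies of $\T$ among the edges of the block.
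\State Serve the copies in turn, one request per slot. Each goes to a hosting worker, which retains its spine objects until the copy is finished.
\State Serve the other requests, one per slot, at worker $1$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Backlog and Reuse Guarantees}
\label{sec:guarantees}

This section bounds the backlog and hit level of the policies and matches them with Section~\ref{sec:converse}. We begin with static placement, which needs no waiting.

\begin{proposition}[Static placement]
\label{prop:static}
For each integer $0\le j\le k$, $O_k(n^j)$ workers attain $\bar h\ge j$ and $\bar Q=1$ on every request sequence.
\end{proposition}

\begin{proof}
Take $u=\lfloor B/k\rfloor$, and give each $j$-tuple of groups a worker that retains those groups. Serve each request at once at the worker for $z^1,\ldots,z^j$. These $j$ positions cause at most $MB$ misses over all time.
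\end{proof}

\begin{theorem}[One worker, arbitrary traffic]
\label{thm:single}
For each rational $h\in[1,k)$ there is $C=C(k,h)$ such that the following holds for $B\ge C\log N$. With suitable parameters, Algorithm~\ref{alg:single} attains $\bar h\ge h$ and $Q(t)\le CBn^h$ for all $t$, on every request sequence.
\end{theorem}

\begin{proof}
Take $j=\lfloor h\rfloor$, $r=j+1-h$, $\sigma=\lfloor B/(4C_r)\rfloor$, and $u=\lfloor\sigma/k\rfloor$. For large $C$, we have $\log_2N\le\sigma\le N/4$ and $u=\Theta(B)$. Set
\[
L=\lceil N/u\rceil^{j-1}\bigl\lceil C_rN(N/\sigma)^{1-r}\bigr\rceil=O(Bn^h).
\]
When $Q(t)\ge L$, the fullest bucket satisfies the hypothesis of Lemma~\ref{lem:profit}. The backlog does not grow in a slot with a service, so $Q(t)\le L$ always. The worker retains at most $\sigma+C_r\sigma+1+\log_2N\le B$ objects.

Within a batch, the first $j-1$ positions cause at most $(j-1)u\le\sigma$ misses. Positions $j$ and $j+1$ cause at most one miss for each vertex of $F$. The batch therefore has at most
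\[
\sigma+v(F)+(k-j-1)e(F)\le(k-h)e(F)
\]
misses. Summing over batches gives $\sum_{t<T}J(t)\le(k-h)T+kL$.
\end{proof}

\begin{corollary}[Exact order of the backlog]
\label{cor:order}
Fix a rational $h\in[1,k)$. There are $c,C>0$ such that, under uniform traffic with $B\ge C\log N$ and $1\le M\le cn^h$, the infimum of $\bar Q$ over policies with $\bar h\ge h$ is $\Theta_{k,h}\bigl(B(N/B)^h\bigr)$.
\end{corollary}

\begin{proof}
Take $c=c_k/2$ in Theorem~\ref{thm:entropy}, and apply Theorem~\ref{thm:single} to one of the workers.
\end{proof}

\begin{theorem}[Steps of the staircase]
\label{thm:replicated}
Fix integers $1\le j<k$ and $1\le p<s$, and reals $0<\omega\le p/s$ and $0<\eps<1$. There is $C$ such that, under uniform traffic with $n\ge C$ and $B\ge C\log N$, running Algorithm~\ref{alg:replicated} in every bucket gives
\begin{gather*}
M\le Cn^{j+p-(s-1)\omega},\qquad Q(t)\le CBn^{j+\omega},\\
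\bar h\ge j+p/s-8k\eps.
\end{gather*}
\end{theorem}

\begin{proof}
Take $u=\lfloor B/(3k)\rfloor$, so that there are $O(n^{j-1})$ buckets. Condition on the buckets of all requests. The edges in one bucket are then independent and identically distributed. Given $z^1,\ldots,z^{j-1}$, the edge is a uniform pair of the other objects. Each pair thus has probability at most $\binom{N-k}2^{-1}\le4/N^2$. Choose $K$ and the sets $U_i$ of each bucket by Lemma~\ref{lem:packing}. This gives the bound on $M$.

A worker retains at most $B/3+B/3+s\le B$ objects. A block is served in $K$ slots, and the next block takes at least $K$ slots to fill. Each bucket therefore holds at most $2K$ requests, which gives the bound on $Q(t)$.

Permanently retained objects cause at most $MB$ misses over all time. Apart from these, a hosted copy has at most
\[
(s-p)+s(k-j-1)=s(k-j-p/s)
\]
misses. Each block has at most $8\eps K$ other requests in expectation, each with at most $k$ misses. Hence $\bar J\le k-j-p/s+8k\eps$.
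\end{proof}

\begin{theorem}[Exchange law]
\label{thm:law}
For all $\alpha,\beta\ge0$, the supremum of the achievable levels in Definition~\ref{def:achievable} equals $H(\alpha,\beta)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:outer} gives the upper bound. Level zero is always achievable, so assume $\max\{\alpha,\beta\}\ge1$. Fix $s$, and put $h=\lfloor\alpha+(s-1)\beta\rfloor/s$ and $j=\lfloor\alpha\rfloor$. It suffices to approach $\min\{k,h\}$.

If $h\le j$ or $j\ge k$, use Proposition~\ref{prop:static} with $\min\{j,k\}$. Assume from now on that $h>j$ and $j<k$.

Suppose $h\le\beta$. Then $\beta\ge1$, because either $\beta>j\ge1$ or $\alpha<1$. Theorem~\ref{thm:single} achieves every rational level in $[1,k)$ that is at most $\beta$. These levels approach $\min\{k,\beta\}$.

Suppose $h>\beta$. From $sh\le\alpha+(s-1)\beta$ we get $h\le\alpha$. Hence $\alpha>\beta$ and $j\ge1$. The integer $p=s(h-j)$ satisfies $1\le p<s$. With $\omega=\beta-j$, we have $\omega<p/s$ and
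\[
(s-1)\omega\ge p-(\alpha-j)>0.
\]
So $\omega>0$ and $j+p-(s-1)\omega\le\alpha$. Theorem~\ref{thm:replicated} achieves $h-8k\eps$ for every $\eps\in(0,1)$.
\end{proof}

\begin{corollary}[Shape of the law]
\label{cor:shape}
Let $1\le\max\{\alpha,\beta\}\le k$. If $\beta\ge\alpha$, then $H=\beta$. If $\beta\le\lfloor\alpha\rfloor$, then $H=\lfloor\alpha\rfloor$. If $\beta<\alpha$, then $H$ is rational.
\end{corollary}

\begin{proof}
The terms of the supremum in~\eqref{eq:law} are at most $\max\{\alpha,\beta\}$ and tend to $\beta$, which proves the first claim. If $\beta\le\lfloor\alpha\rfloor$, then $\alpha+(s-1)\beta<s\lfloor\alpha\rfloor+1$, so $s=1$ is optimal. If $\beta<\alpha$, some $s$ has $\lceil s\beta\rceil-s\beta\le\alpha-\beta$. Its term is at least the limit $\beta$, so the supremum is attained.
\end{proof}

\begin{remark}[Scope of the policies]
The constants are not optimized, and we make no claim about the time needed to compute the batches. Algorithm~\ref{alg:single} bounds the backlog but not the wait of each individual request. For irrational $h$, our results give the exponent of the optimal single-worker backlog but not its exact order.
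\end{remark}

\section{Conclusion}

This paper determines how memory budget, worker count, and backlog substitute for one another in a single-stage SFMSN with uniform set-valued requests and no migration. In the regime of Definition~\ref{def:achievable}, the optimal hit level is~\eqref{eq:law}. When the backlog exceeds both the catalog size and the total memory, extra workers do not raise the limiting hit level. When total memory is polynomially larger than the backlog, reuse comes from small clusters of requests and rises in rational steps. The corresponding laws for skewed popularity, for cheap migration, and for memory-dependent successor jobs remain open.

\end{document}
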